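# Provably Robust Node Classification via Total Variation: An Exponential Gap between Two and Three Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Low-pass message passing protects every node against an adversary who edits a fraction Δ of each node's edges, but its guarantee weakens exponentially with depth. Could a better classifier avoid this loss? We answer this question for graph total variation, the convex objective behind clipped message passing. Let K(ε) be the best constant for which some classifier minimizes the average total variation to within ε on every graph, while no node's class probabilities move by more than K(ε)Δ under attack. For two classes, K(ε) = Θ(1/ε). For any fixed number of classes from three on, log K(ε) lies between Ω(1/(ε log(1/ε))) and O(1/ε). The lower bounds hold for classifiers of any architecture and running time, and low-pass networks attain the upper bounds. For embeddings in a finite-dimensional normed space, K(ε) is polynomial in 1/ε if and only if the norm is an ℓ₁ norm in some basis.**

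***Keywords*-Node Classification, Certified Robustness, Message Passing, Total Variation**

## I. INTRODUCTION

Semi-supervised node classification extends a few known labels to a whole graph. Its predictions can be changed by a small number of adversarial edges [2], so one would like a proof that each prediction is safe.

Wang et al. [1] gave such a proof for **low-pass message passing**, which clips the difference between neighboring representations at a threshold $R$. If an adversary edits a fraction $\Delta$ of the edges at every node, then an $L$-layer network with weight matrices of norm one moves every node's output by $O(4^LR\Delta)$. This guarantee covers all graphs and all nodes, and it does not depend on the size of the graph. However, it is useful only for shallow networks, which cannot carry labels far.

Is the exponential factor a weakness of one architecture, or the price of propagating labels accurately? The question needs a measure of accuracy, and clipping supplies one. Applied to each channel, a low-pass layer is a gradient step on a smoothed **total variation**. For two classes, minimizing total variation is the minimum cut method of semi-supervised learning [3]. For more classes, it is the standard convex relaxation of that method [4], [5].

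We determine how strong an every-node guarantee can be for any classifier that minimizes this objective to within $\varepsilon$ on every graph. Our contributions are as follows:

- **Two Classes**: The optimal constant is $\Theta(1/\varepsilon)$. A damped low-pass network attains it, with a bound independent of depth (Theorems 1 and 4).
- **Three or More Classes**: The optimal constant is at least $2^{\Omega(1/(\varepsilon\log(1/\varepsilon)))}$. For a fixed number of classes, a low-pass network with momentum matches this up to the logarithm in the exponent (Theorems 2 and 4).
- **Certified Accuracy**: There is a distribution of three-class graphs on which, with high probability, every $\varepsilon$-minimizer labels 98% of the test nodes correctly. Yet no classifier has expected certified accuracy above $1/2$, even at an exponentially small budget (Theorem 3).
- **All Norms**: For vector embeddings, a polynomial constant is possible exactly when the norm is isometric to $\ell_1$. In particular, it is impossible for the Euclidean norm in dimension two or more (Theorem 5).

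These are worst-case results, and the hard graphs are constructed.

## II. RELATED WORK

Several robust graph networks unroll a solver for a robust smoothing objective. Elastic networks use $\ell_1$ or Euclidean penalties on edge differences [6], and [7] uses iterative reweighting. Certificates against edge attacks are known for PageRank-based models [8] and through randomized smoothing [9]. Collective certificates use the fact that one attack may be unable to fool many nodes at once [10]. The authors of [11] study when structural stability bounds for particular architectures are informative. These works analyze given models, whereas our lower bounds apply to all of them.

The closest theory concerns stable graph algorithms. In [12], [13], regularized convex relaxations yield Lipschitz algorithms, with tight bounds for minimum $S$-$T$ cut in [13]. In [14], [15], approximation algorithms for constraint satisfaction problems are shown to need polynomial sensitivity. All of these works sum the change over the whole output. For our objective, the change at an average node is only $O(\Delta/\varepsilon)$ (Theorem 1), so the exponential cost is specific to the every-node guarantee of [1]. We know of no earlier superpolynomial lower bound of this kind that applies to all algorithms.

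Our constructions borrow several ideas. Průša and Werner [16] showed that the multi-class relaxation can express arbitrary linear programs, and Lemma 4 follows their idea. Kyng and Zhang [17] proved a related universality for linear systems from trusses and isotropic total variation. The rails in Section V-D are parallel-redrawing constraints from rigidity theory [18]. The fragility of linear functions with many small weights is emphasized in [19]. Our contribution is an encoding whose information survives in *every approximate minimizer* while its fragility doubles at each stage. The upper bounds use standard regularization, smoothing and acceleration [13], [20], [21].

## III. PROBLEM DEFINITION

This section defines the objective, the attack and the constant that we study.

### A. Preliminaries

A graph $G=(\mathcal V,\mathcal E)$ is finite, simple and undirected, with no isolated nodes. Node $i$ has neighborhood $\mathcal N_i$ and degree $d_i$. We write $|\cdot|$ for the Euclidean norm. The map $\operatorname{clip}_R$ truncates each entry of a vector to $[-R,R]$.

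### B. Total Variation Classifiers

Some nodes are *labeled*, and a labeled node $i$ comes with a vector $x_i$. An *embedding* $h$ assigns a vector $h_i$ to every node, with $h_i=x_i$ on labeled nodes. Its total variation is

$$\mathrm{TV}_G(h)=\frac1{|\mathcal E|}\sum_{ij\in\mathcal E}\|h_i-h_j\|. \tag{1}$$

We consider two settings.

- **$k$ classes.** Each $h_i$ is a probability vector $(h_i(1),\dots,h_i(k))$, each $x_i$ is one-hot, and $\|\cdot\|=\frac12\|\cdot\|_1$. For hard labels, (1) is the fraction of edges that join different classes.
- **A normed space $W$.** Each $h_i$ lies in a real normed space $W$ of finite dimension $m$, and $\|x_i\|\le1$.

An embedding is *$\varepsilon$-optimal* if its total variation exceeds the infimum by at most $\varepsilon$. Throughout, $0<\varepsilon\le1$.

### C. Adversarial Attack and Our Target

We use the per-node budget of [1]. For $\Delta<1$, a *$\Delta$-attack* on $G$ is a graph $\check G$ with the same nodes and labels such that $|\mathcal N_i\triangle\check{\mathcal N}_i|\le\Delta d_i$ for all $i$.

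A *classifier* is any map from partially labeled graphs to embeddings. It is *$K$-robust* if, for every $G$, every $\Delta$ and every $\Delta$-attack $\check G$,

$$\max_i\|h_i(G)-h_i(\check G)\|\le K\Delta. \tag{2}$$

Our target is the infimum of $K$ over classifiers that are $\varepsilon$-optimal on every input. We denote it by $K_k(\varepsilon)$ in the first setting and $K_W(\varepsilon)$ in the second.

A bound of $K\Delta$ on the change of all log-probabilities, as in [1], implies (2). Also, if a randomized method is $\varepsilon$-optimal in expectation, then its mean output is $\varepsilon$-optimal by convexity. Our lower bounds therefore cover both situations.

## IV. LOW-PASS MESSAGE PASSING

We first analyze one layer, and then build two networks from it.

### A. The Low-Pass Layer

We apply the edge weight of [1] to each of the $k$ channels separately and halve the step:

$$(\mathcal L_Gh)_i=h_i+\frac1{2d_i}\sum_{j\in\mathcal N_i}\operatorname{clip}_R(h_j-h_i). \tag{3}$$

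Let $\psi$ be the Huber function, equal to $t^2/(2R)$ for $|t|\le R$ and to $|t|-R/2$ otherwise. Define

$$F(h)=\frac1{2|\mathcal E|}\sum_{ij\in\mathcal E}\sum_{c=1}^k\psi\big(h_i(c)-h_j(c)\big),\qquad \|h\|_G^2=\sum_i\frac{d_i}{2|\mathcal E|}|h_i|^2 .$$

In the $k$-class setting, $F\le\mathrm{TV}_G\le F+kR/4$.

**Lemma 1.** *The layer (3) has the following properties.*

*(a) With respect to $\|\cdot\|_G$, the gradient of the convex function $F$ is $(2/R)$-Lipschitz, and $\mathcal L_G=\mathrm{id}-\frac R2\nabla F$. Hence $\mathcal L_G$ is nonexpansive in $\|\cdot\|_G$.*

*(b) $\mathcal L_G$ is nonexpansive in the norm $\max_{i,c}|h_i(c)|$, and $\frac43$-Lipschitz in the norm $\max_i|h_i|$.*

*(c) For a $\Delta$-attack $\check G$, every entry of $\mathcal L_Gh-\mathcal L_{\check G}h$ has absolute value at most $R\Delta$.*

*Proof:* (a) We have $\psi'=\operatorname{clip}_R/R$, which is $(1/R)$-Lipschitz, and $\sum_{ij\in\mathcal E}|e_i-e_j|^2\le2\sum_id_i|e_i|^2$ for all $e$. A gradient step of length $1/\Lambda$ on a convex function with $\Lambda$-Lipschitz gradient is nonexpansive.

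(b) The vector $(\mathcal L_Gh)_i$ is the average over $j\in\mathcal N_i$ of $h_i+\frac12\operatorname{clip}_R(h_j-h_i)$. If $h$ changes by $e$, entry $c$ of this term changes by $(1-\theta)e_i(c)+\theta e_j(c)$ for some $\theta\in[0,\frac12]$. This gives the first claim. The square of the change is at most $e_i(c)^2+\frac12e_j(c)^2$, and $\sqrt{3/2}<\frac43$, which gives the second.

(c) The uniform distributions on $\mathcal N_i$ and $\check{\mathcal N}_i$ have statistical distance $1-|\mathcal N_i\cap\check{\mathcal N}_i|/\max(d_i,\check d_i)\le\Delta$. The quantities being averaged lie in $[-R/2,R/2]$. ■

### B. Provable Robustness

Let $\Pi$ reset the labeled nodes and project every other node onto the probability simplex in the Euclidean norm. This is the projection onto the set of embeddings in $\|\cdot\|_G$. Both networks start from the embedding $h^{(0)}$ that is uniform at unlabeled nodes. The first network is damped:

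$$h^{(l+1)}=\Pi\left(\frac{\mathcal L_Gh^{(l)}}{1+\lambda R}\right). \tag{4}$$

**Theorem 1.** *Let $R=\varepsilon/k$ and $\lambda=\varepsilon/2$. The output of (4) is $\varepsilon$-optimal at every depth $L\ge4k\varepsilon^{-2}\ln(4\sqrt k/\varepsilon)$. At every depth, a $\Delta$-attack changes it by at most $2\sqrt k\,\Delta/\varepsilon$ in $\|\cdot\|_G$. For $k=2$, the network is $(2/\varepsilon)$-robust at every depth.*

*Proof:* By Lemma 1(a), the update contracts $\|\cdot\|_G$ by the factor $1/(1+\lambda R)$. It is the proximal gradient step for $F+\lambda\|\cdot\|_G^2$, so its fixed point $h^{(\infty)}$ minimizes this function over embeddings. Every embedding has $\|h\|_G\le1$, and therefore

$$\mathrm{TV}_G(h^{(\infty)})\le\min\mathrm{TV}_G+\lambda+kR/4=\min\mathrm{TV}_G+3\varepsilon/4 .$$

The function $\mathrm{TV}_G$ is $\sqrt k$-Lipschitz in $\|\cdot\|_G$, and $\|h^{(0)}-h^{(\infty)}\|_G\le1$. Stopping at depth $L$ thus adds at most $\sqrt k(1+\lambda R)^{-L}\le\varepsilon/4$.

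Let $\delta_l=\|h^{(l)}-\check h^{(l)}\|_G$. Lemma 1(a,c) gives

$$\delta_{l+1}\le\frac{\delta_l+\sqrt kR\Delta}{1+\lambda R},$$

so $\delta_l\le\sqrt k\Delta/\lambda$ by induction.

For $k=2$, the first entry of the projection of $y$ is $(1+y(1)-y(2))/2$, truncated to $[0,1]$. Hence $\Pi$ is nonexpansive in the largest-entry norm. By Lemma 1(b,c), the same recursion holds in that norm without the factor $\sqrt k$. ■

The second network uses momentum:

$$h^{(l+1)}=\Pi\,\mathcal L_G\big(h^{(l)}+\mu_l(h^{(l)}-h^{(l-1)})\big). \tag{5}$$

Here $\mu_0=0$, and $\mu_l\in[0,1)$ are the fixed coefficients of FISTA [21].

**Theorem 2.** *Let $R=2\varepsilon/k$ and $L=\lceil2\sqrt k/\varepsilon\rceil$. The $L$-layer network (5) is $\varepsilon$-optimal and $4^L$-robust.*

*Proof:* For a convex function with $\Lambda$-Lipschitz gradient, $L$ steps of projected FISTA leave an error of at most $2\Lambda D^2/(L+1)^2$, where $D$ is the initial distance to a minimizer [21, Theorem 4.4]. Here $\Lambda=2/R$ and $D\le1$. The excess total variation is therefore at most $4/(RL^2)+kR/4\le\varepsilon$.

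Let $\delta_l$ be the largest Euclidean deviation at any node in any layer up to $l$. The arguments of $\mathcal L_G$ and $\mathcal L_{\check G}$ in (5) differ by at most $3\delta_l$ at each node. Lemma 1(b,c) gives $\delta_{l+1}\le4\delta_l+\sqrt kR\Delta$. The final deviation in $\frac12\|\cdot\|_1$ is then at most $\frac{\sqrt k}2\delta_L\le kR\,4^L\Delta/6\le4^L\Delta$. ■

### C. Complexity Analysis

Each layer of either network takes $O(k|\mathcal E|+|\mathcal V|k\log k)$ operations. For fixed $k$ and $\varepsilon$, both networks run in linear time.

## V. LIMITS OF PROVABLE ROBUSTNESS

We now turn to arbitrary classifiers and answer three questions:

(1) **Certified Accuracy:** Can labels that are easy to recover be impossible to certify?

(2) **Optimality:** Can the bounds of Section IV be substantially improved?

(3) **Choice of Norm:** Which norms avoid the exponential cost?

### A. Reduction to Weighted Graphs

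We describe the hard instances by edge weights $\omega$, merging parallel edges. The *cost* of an embedding is $\sum\omega_{ij}\|h_i-h_j\|$. Its total variation is the cost divided by the total weight.

Suppose that the weights are positive integers, each at most $M$, and fix an orientation of the edges. The simple graph $G[\omega]$ has copies $(i,\xi)$, $\xi\in\mathbb Z_M$, of each node $i$. For each oriented edge $ij$, it joins $(i,\xi)$ to $(j,\xi+\zeta)$ for $0\le\zeta<\omega_{ij}$. Copies of labeled nodes keep their labels.

**Lemma 2.** *Averaging an $\varepsilon$-optimal embedding of $G[\omega]$ over the copies of each node gives an $\varepsilon$-optimal embedding for $\omega$. If $|\omega_{ij}-\check\omega_{ij}|\le\Delta\omega_{ij}$ for all edges and the same $M$ is used, then $G[\check\omega]$ is a $\Delta$-attack on $G[\omega]$.*

*Proof:* For each edge $ij$ and shift $\zeta$, the mean over $\xi$ of $\|h_{i,\xi}-h_{j,\xi+\zeta}\|$ is at least the distance between the two averages. Equality holds when $h$ is constant on copies. So averaging does not increase total variation, and the two infima agree. A copy of $i$ has degree $\sum_j\omega_{ij}$, and $\sum_j|\omega_{ij}-\check\omega_{ij}|$ of its adjacencies change. ■

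### B. Spreading One Label over Many Nodes

Fix an integer $T$, let $n=4^T$, and index coordinates by strings $s\in\{1,2,3,4\}^T$. For $1\le t\le T$, define

$$(U_tz)_s=\tfrac12(z_{s_1}+z_{s_2}+z_{s_3}+z_{s_4})-z_s,$$

where $s_1,\dots,s_4$ are the strings that agree with $s$ outside position $t$. The matrix $U_t$ is orthogonal and consists of $4\times4$ blocks with entries $\pm\frac12$. It is one stage of a fast Hadamard transform.

Our graphs will impose the equations

$$z^{(t)}_s=(U_tz^{(t-1)})_s. \tag{6}$$

Each equation is a combination of four midpoint relations. Indeed, (6) says that the midpoint of $z^{(t)}_s$ and $z^{(t-1)}_s$ is the mean of the four numbers $z^{(t-1)}_{s_j}$, and this mean is a midpoint of two midpoints.

For a sequence $z=(z^{(0)},\dots,z^{(T)})$, let

$$\operatorname{res}(z)=\sum_{t=1}^T\|z^{(t)}-U_tz^{(t-1)}\|_1 .$$

Given $v\in\{\pm1\}^n$ and $B\ge1$, put $a^{(t)}=U_t\cdots U_1v$ and $b^{(t)}=\operatorname{clip}_B(a^{(t)})$. Thus $a^{(0)}=b^{(0)}=v$.

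**Lemma 3.** *(a) Flipping one sign of $v$ changes each entry of $b^{(T)}$ by at most $2^{1-T}$.*

*(b) For uniformly random $v$,*
$$\Pr[b\ne a]\le2Tn\,e^{-B^2/2},\qquad \mathbb E\operatorname{res}(b)\le6Tn\,e^{-B^2/2}/B .$$

*(c) Every sequence $z$ satisfies*
$$\big|\langle b^{(T)},z^{(T)}\rangle-\langle v,z^{(0)}\rangle\big|\le B\operatorname{res}(z)+2\|z\|_\infty\operatorname{res}(b). \tag{7}$$

*Proof:* Each $a^{(t)}_s$ is $2^{-t}$ times a signed sum of $4^t$ distinct entries of $v$. This gives (a).

Hoeffding's inequality gives $\Pr[|a^{(t)}_s|>x]\le2e^{-x^2/2}$. A union bound proves the first part of (b). Integrating the tail gives $\mathbb E|a^{(t)}_s-b^{(t)}_s|\le2e^{-B^2/2}/B$. Since $\operatorname{res}(a)=0$ and $\|U_tz\|_1\le2\|z\|_1$, we have $\operatorname{res}(b)\le3\sum_{t=1}^T\|a^{(t)}-b^{(t)}\|_1$. The second part follows.

For (c), orthogonality gives

$$\langle b^{(t)},z^{(t)}\rangle-\langle b^{(t-1)},z^{(t-1)}\rangle=\langle b^{(t)},z^{(t)}-U_tz^{(t-1)}\rangle+\langle b^{(t)}-U_tb^{(t-1)},U_tz^{(t-1)}\rangle .$$

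Sum over $t$ and use $\|U_tz\|_\infty\le2\|z\|_\infty$. ■

Part (a) shrinks the trace of a single sign exponentially in $T$. Part (c) shows that errors in (6) accumulate only additively. The lower bounds come from this contrast.

### C. Three Classes

We use three labeled nodes, one for each class. A unit edge from $i$ to the node of class $c$ costs $1-h_i(c)$. Edges of weights $A-\beta_c$ to the three classes therefore cost $\sum_c\beta_ch_i(c)$ plus a constant. Taking $A$ to be a large integer realizes any linear cost with integer coefficients.

A *gadget* is a graph with integer weights on some given nodes, some private auxiliary nodes and the labeled nodes. We subtract a constant from its cost, and require the result to be nonnegative. The gadget *enforces* a relation if the given nodes satisfy it exactly when the auxiliary nodes can make the cost zero. Adding gadgets enforces conjunctions. The *value* of node $i$ is $z_i=2h_i(1)-1\in[-1,1]$.

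**Lemma 4.** *Consider equation (6), or the equation $z_j=z_i/2$, between values of nodes. Let $\rho$ be the absolute difference of its two sides. There is a fixed gadget whose cost is always at least $\rho$, and is at most $C_0\rho$ for a suitable choice of the auxiliary nodes. Here $C_0$ is an absolute constant.*

*Proof:* We enforce the equation in four steps.

1. The linear cost $h_i(c)$ enforces $h_i(c)=0$.

2. Let $\phi(\delta)=\|\delta\|_1-\delta(2)+\delta(3)$, so that $\phi(\delta)\ge|\delta(1)|$. With an auxiliary node $q$, the cost $\phi(h_q-h_i)+\phi(h_q-h_j)$ consists of two edges of weight two and linear terms. If it vanishes, then $h_i(1)=h_j(1)$. Conversely, if both entries equal $p$, it vanishes at $h_q=(p,1-p,0)$. By symmetry, we can enforce $h_i(c)=h_j(c)$ for each class $c$.

3. Let $c,c',c''$ be the three classes. The conditions $h_q(c)=h_i(c)$, $h_q(c')=h_j(c')$ and $h_q(c'')=0$ on an auxiliary node enforce $h_i(c)+h_j(c')=1$. Using this twice, through entry $c''$ of another auxiliary node, enforces $h_i(c)=h_j(c')$. So any two entries can be equated.

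4. Regard entries as variables in $[0,1]$. Equating $p,p',p''$ to the entries of an auxiliary node enforces $p+p'+p''=1$. With Step 1 we obtain $p+p'=1$, and combining the two gives $p+p'=p''$. We thus obtain the constant $\frac12$, halving, and the midpoint relation $p/2+p'/2=p''$. All intermediate quantities lie in $[0,1]$.

Midpoints commute with $p\mapsto2p-1$. So we can enforce (6), and also $z_j=z_i/2$, which says that $z_j$ is the midpoint of $z_i$ and $0$.

For the quantitative bounds we use Hoffman's theorem [22]. It says that the distance to the nonempty solution set of a fixed finite system of linear inequalities is at most a constant times the largest violation.

The gadget's cost is a maximum of finitely many affine functions on a polytope. Hence the distance to its zero set is $O(\text{cost})$. Since $\rho$ is Lipschitz and vanishes on that set, $\rho=O(\text{cost})$. Multiplying all weights by a fixed integer makes the cost at least $\rho$.

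Hoffman's theorem also places the vectors of the given nodes within $O(\rho)$ of probability vectors that solve the equation. Choose the auxiliary nodes that give this solution zero cost. The actual cost is then $O(\rho)$, because the cost is Lipschitz. ■

Call a test node *certified at budget $\Delta$* if a given prediction rule outputs its true class on $G$ and on every $\Delta$-attack on $G$.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following holds for every $k\ge3$ and all sufficiently small $\varepsilon$. Let $T=\lfloor c_0/(\varepsilon\ln(1/\varepsilon))\rfloor$. There is a distribution over $k$-class instances with $8^{T+o(T)}$ nodes, at least half of them unlabeled test nodes with true classes, such that:*

*(a) With probability at least $1-3/T$, every $\varepsilon$-optimal embedding gives the true classes of the test nodes an average probability of at least $0.99$.*

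*(b) For every prediction rule, the expected fraction of test nodes certified at budget $2^{-T}$ is at most $1/2$.*

*Proof:* We label nodes only with classes 1, 2 and 3. Merging classes $3,\dots,k$ does not increase any distance and preserves the first two entries. It therefore preserves $\varepsilon$-optimality, and we may take $k=3$.

Let $B$ be the least power of two with $B\ge\sqrt{6\ln T}$, so that $4\le B^2\le24\ln T$. Draw $v$ uniformly, and call it *good* if $\operatorname{res}(b)\le n/T$. By Lemma 3(b) and Markov's inequality, $v$ is good with probability at least $1-3/T$.

*Construction.* The weighted graph has four parts.

- There are nodes $(t,s)$ for $0\le t\le T$, with values $z^{(t)}_s$. For each equation (6), we add its gadget with all weights multiplied by $B$.
- For each $s$ there is a node $o_s$ with value $\theta_s$. A chain of $\log_2B$ halving gadgets leads from $o_s$ to $(0,s)$. The cost of this chain is at least $|z^{(0)}_s-\theta_s/B|$.
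- Each $o_s$ receives the linear cost $h_{o_s}(3)$ and $J$ pendant *test nodes*, attached by unit edges. We choose $J=O(T)$ so that test nodes make up at least half of all nodes. Their true class $y_s$ is 1 if $v_s=1$ and 2 otherwise. Let $Q(h)\ge0$ be the total cost of this part.
- Node $(T,s)$ is joined to class 1 with weight $2B+b^{(T)}_s$, and to classes 2 and 3 with weight $2B-b^{(T)}_s$ each. Up to a constant, these edges cost $-b^{(T)}_sz^{(T)}_s$.

Only the weights in the last part depend on $v$. The total weight is $O(BTn)$. Let $\Phi(h)$ be the total cost with the additive constants removed.

*Cost of an arbitrary embedding.* Let $v$ be good. The first part costs at least $B\operatorname{res}(z)$, and $\|z\|_\infty\le1$. By (7) and the bound on the chains,

$$\Phi(h)\ge Q(h)-\frac{\langle v,\theta\rangle}B-\frac{2n}T. \tag{8}$$

*Cost of the intended embedding.* Give $o_s$ and its test nodes the class $y_s$, satisfy the chains exactly, and set $z^{(t)}=b^{(t)}/B$. Then $Q=0$ and $\operatorname{res}(z)\le n/(BT)$. By Lemma 4, the first part can be made to cost at most $C_0n/T$. By (7), $\langle b^{(T)},z^{(T)}\rangle\ge n/B-3n/T$. Hence

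$$\min\Phi\le-\frac nB+\frac{(C_0+3)n}T. \tag{9}$$

*Accuracy.* Let $\operatorname{err}(h)$ be the average probability that test nodes give to wrong classes. A test node $i$ attached to $o_s$ satisfies

$$1-h_i(y_s)\le\tfrac12(1-v_s\theta_s)+h_{o_s}(3)+\|h_i-h_{o_s}\| .$$

Averaging gives $n\operatorname{err}(h)\le n-\langle v,\theta\rangle+Q(h)$. Together with (8) and (9), this yields

$$\Phi(h)-\min\Phi\ge\frac nB\operatorname{err}(h)-\frac{(C_0+5)n}T .$$

If $h$ is $\varepsilon$-optimal, the left side is $O(\varepsilon BTn)$. Therefore

$$\operatorname{err}(h)=O(\varepsilon T\ln T+B/T),$$

which is at most $0.01$ when $c_0$ and $\varepsilon$ are small enough.

*Passing to simple graphs.* All weights are multiples of $2^{-T}$. Each is $O(B)$, because each unlabeled node belongs to $O(1)$ gadgets. Multiply the weights by $2^T$ and apply Lemma 2 with a common $M=\Theta(B2^T)$. This gives simple graphs $G_v$ on a common set of $\Theta(BT8^T)$ nodes. Copies of test nodes are test nodes. Averaging over copies preserves $\operatorname{err}$, which proves (a).

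Let $v'$ be $v$ with sign $s$ flipped. By Lemma 3(a), each varying weight changes by at most $2^{1-T}$ before scaling, and each such weight is at least $B\ge2$. So $G_{v'}$ is a $2^{-T}$-attack on $G_v$. A test node with index $s$ has different true classes in the two instances. If it is certified in $G_v$, it is misclassified in $G_{v'}$. Pairing $v$ with $v'$ proves (b). ■

The instances in (a) are robust in the collective sense of [10]. The argument of Lemma 1(c), applied to edge sets, shows that a $\Delta$-attack changes the total variation of any embedding by at most $\Delta$. After any attack of budget $\varepsilon/4$, an $(\varepsilon/2)$-optimal embedding is thus still $\varepsilon$-optimal for the clean graph. By Markov's inequality, its most probable class is correct on at least 98% of the test nodes.

For two classes, such a gap cannot occur. If the conclusion of (a) holds on a two-class instance, then at least 96% of the test nodes give probability at least $3/4$ to their true class. Theorem 1 certifies all of these nodes at every budget below $\varepsilon/8$.

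We can now state the main result.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all sufficiently small $\varepsilon$,*

$$\frac c\varepsilon\le K_2(\varepsilon)\le\frac2\varepsilon,$$

*and, for every $k\ge3$,*

$$2^{\,c/(\varepsilon\ln(1/\varepsilon))}\le K_k(\varepsilon)\le4^{\lceil2\sqrt k/\varepsilon\rceil}. \tag{10}$$

*Proof:* The upper bounds are Theorems 1 and 2.

For $k=2$, let $D=\lfloor1/(4\varepsilon)\rfloor$. Join one unlabeled node to classes 1 and 2 with weights $D+1$ and $D-1$. An $\varepsilon$-optimal embedding gives class 1 probability at least $1-D\varepsilon\ge3/4$. After the weights are swapped, this probability is at most $1/4$. By Lemma 2, the swap is an attack of budget $2/(D-1)$, so $K_2(\varepsilon)\ge(D-1)/4$.

For $k\ge3$, suppose that an $\varepsilon$-optimal classifier is $K$-robust with $K<2^{T-2}$, where $T$ is as in Theorem 3. On the event in Theorem 3(a), at least 96% of the test nodes give probability at least $3/4$ to their true class. Under any $2^{-T}$-attack, these probabilities stay above $1/2$. Predicting the most probable class therefore certifies an expected fraction of at least $0.96(1-3/T)>1/2$. This contradicts Theorem 3(b). ■

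For three classes, network (5) has depth $L=\Theta(1/\varepsilon)$. Its true robustness constant is thus $2^{\Omega(L/\log L)}$, and so is that of every other method with the same accuracy guarantee.

### D. General Norms

In this subsection, constants may depend on $W$. The three-class gadgets used the three directions of the sides of a triangle, which are linearly dependent. Every norm other than $\ell_1$ has a similar family of directions.

**Lemma 5.** *Suppose that $W$ is not linearly isometric to $\ell_1^m$. Then there is a minimal linearly dependent family of unit vectors $u_1,\dots,u_r$, with $r\ge3$, and a constant $c_1>0$ with the following property. Each $u$ in the family has a linear functional $f_u$ such that $f_u(u)=1$, $|f_u|\le\|\cdot\|$, and*

$$(1+\kappa)\|\delta\|-f_u(\delta)\ge c_1\sqrt\kappa\,\operatorname{dist}(\delta,\mathbb Ru)\qquad\text{for all }\delta\in W,\ \kappa>0. \tag{11}$$

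*Proof:* We use Straszewicz's farthest-point argument. Fix a Euclidean structure on $W$. Call a point of the unit ball *remote* if it maximizes, over the ball, the Euclidean distance from some point $p$. Remote points are unit vectors and form a symmetric set.

For $p=-te$ with $t\to\infty$, a farthest point maximizes $\langle e,\cdot\rangle$ over the ball up to $O(1/t)$. Hence the ball is the closed convex hull of the remote points. Choose one point from each remote pair $\pm u$. If these points were linearly independent, the ball would be a cross-polytope, and $W$ would be isometric to $\ell_1^m$. So they contain a minimal dependent family. No two of them are parallel, so $r\ge3$.

If $u$ is farthest from $p$, then $|y-u|^2\le2\langle u-p,u-y\rangle$ for every $y$ in the ball. Taking $y=0$ shows that $\langle u-p,u\rangle>0$. Put $f_u=\langle u-p,\cdot\rangle/\langle u-p,u\rangle$. Then $1-f_u(y)\ge c'\|y-u\|^2$ on the ball for some $c'>0$. This gives $|f_u|\le\|\cdot\|$ and

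$$1+\kappa-f_u(y)\ge2\sqrt{c'\kappa}\,\|y-u\| .$$

Take $y=\delta/\|\delta\|$ and multiply by $\|\delta\|$. ■

Next we approximate linear costs by edges to labeled nodes.

**Lemma 6.** *There are $2m$ unit vectors with the following property. For each linear functional $g$ in a fixed bounded set, edges from a node $i$ to labeled nodes at these vectors can be weighted so that they cost a constant plus $g(h_i)+e(h_i)$, where $0\le e(h)\le C\|h\|^2$. The weights lie in $[1,C]$ and are affine functions of $g$.*

*Proof:* By Alexandrov's theorem [23], a convex function on $\mathbb R^m$ has a second-order expansion at almost every point. By homogeneity, a dense set of unit vectors $x$ therefore has a gradient $g_x$ with

$$0\le\|x+h\|-1-g_x(h)\le C_x\|h\|^2 .$$

The upper bound extends from small $h$ to all $h$, since the middle expression is at most $2\|h\|$.

These gradients span the dual space, because $g_x(y)\ge1-\|x-y\|>0$ when $x$ is close to a given unit vector $y$. Choose a basis $g_{x_1},\dots,g_{x_m}$ and write $g=\sum_j\beta_jg_{x_j}$. Use weight $A+\beta_j/2$ toward $-x_j$ and weight $A-\beta_j/2$ toward $x_j$, where $A$ is a large constant. ■

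**Theorem 5.** *If $W$ is linearly isometric to $\ell_1^m$, then $K_W(\varepsilon)\le4m^2/\varepsilon$. Otherwise, there is $c_W>0$ such that $K_W(\varepsilon)\ge\exp(c_W\varepsilon^{-1/6})$ for all sufficiently small $\varepsilon$.*

*Proof:* For $\ell_1^m$, use the fixed point of (4) with $m$ channels and $R=\lambda=\varepsilon/(4m)$, where $\Pi$ now only resets the labeled nodes. Here $2F\le\mathrm{TV}_G\le2F+mR/2$. Truncating entries to $[-1,1]$ does not increase total variation, so some minimizer has $\|h\|_G^2\le m$. As in Theorem 1, the excess total variation is at most $2\lambda m+mR/2\le\varepsilon$, and an attack moves each entry by at most $\Delta/\lambda$. This proves the first claim.

For the second claim, take the vectors of Lemma 5. Their linear dependence $\sum_j\alpha_ju_j=0$ is unique up to scale, and every $\alpha_j$ is nonzero. Normalize $\alpha_1=1$. For a small constant $c>0$, set

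$$\kappa=\sqrt\varepsilon,\qquad T=\lfloor c\,\varepsilon^{-1/6}\rfloor,\qquad B=2\sqrt T .$$

*Rails.* A *rail* of direction $u$ between nodes $i$ and $j$ has a private node $q$ and the cost

$$\sum_{w\in\{i,j\}}\big[(1+\kappa)\|h_q-h_w\|-f_u(h_q-h_w)\big].$$

By (11), this is at least $c_1\sqrt\kappa\operatorname{dist}(h_i-h_j,\mathbb Ru)$. Call the rail *satisfied* if $h_i-h_j\in\mathbb Ru$. In that case, placing $q$ at the endpoint farther along $u$ makes the cost $\kappa\|h_i-h_j\|$.

*Equations.* A *scalar node* has a rail of direction $u_1$ to a labeled node at $0$. Its value is $z_i=f_{u_1}(h_i)$, so $h_i=z_iu_1$ when this rail is satisfied.

Given scalar nodes $i$ and $j$, add a cycle of $r$ rails $i\to j\to p\to\cdots\to i$ through new nodes, with directions $u_1,\dots,u_r$. If all rails are satisfied, the sides sum to zero, so they are $(z_j-z_i)\alpha_lu_l$ for $l=1,\dots,r$. Conversely, these sides always close the cycle. In particular,

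$$h_p=h_j+(z_j-z_i)\alpha_2u_2 .$$

Build such cycles on $(i,j)$ and on $(j,j')$, and join their nodes $p$ by a rail of direction $u_1$. Since $u_1$ and $u_2$ are independent, these rails can all be satisfied exactly when $z_j=(z_i+z_{j'})/2$.

Four midpoint relations give a fixed system of rails for equation (6). The difference of the two sides of (6) is a linear functional that vanishes whenever all these rails are satisfied. By linear algebra, its absolute value is at most a constant times the sum of the distances $\operatorname{dist}(h_i-h_j,\mathbb Ru)$ over the rails. When (6) holds, the auxiliary nodes can be chosen to satisfy all rails, with norms at most a constant times the largest absolute value of the five variables.

*Construction.* Take scalar nodes $(t,s)$ for $0\le t\le T$, and one system of rails for each equation (6). Together the rails cost at least $c_2\sqrt\kappa\operatorname{res}(z)$, for a constant $c_2>0$.

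Put $\gamma=c_2\sqrt\kappa/B$. Add the linear cost $-\gamma\langle b^{(T)},z^{(T)}\rangle$, and join each node $(0,s)$ with weight $\gamma$ to labeled nodes at $\kappa u_1$ and $-\kappa u_1$. The linear terms at each unlabeled node add up to a functional of bounded norm, which we replace by the edges of Lemma 6.

The result is a weighted graph of total weight $O(Tn)$. Let $\Phi$ be its cost with the additive constants removed. By Lemmas 3(a) and 6, flipping one sign of $v$ changes each weight by a fraction $O(2^{-T})$.

*Accuracy.* By Lemma 3(b), a uniform $v$ has $b=a$ with probability at least $1-2T(4/e^2)^T=1-o(1)$. Fix such a $v$, so that $\operatorname{res}(b)=0$. Call an index $s$ *wrong* if $v_sz^{(0)}_s\le\kappa/2$.

The two edges from $(0,s)$ to $\pm\kappa u_1$ cost at least $2\gamma\max(|z^{(0)}_s|,\kappa)$, and the remainders in Lemma 6 are nonnegative. By (7),

$$\Phi(h)\ge\gamma\sum_s\Big[2\max(|z^{(0)}_s|,\kappa)-v_sz^{(0)}_s\Big]\ge\gamma\kappa\Big(n+\tfrac12\#\{\text{wrong }s\}\Big).$$

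Now place node $(t,s)$ at $\kappa a^{(t)}_su_1$ and satisfy all rails. Since $|a^{(t)}|^2=n$ and $\|a^{(t)}\|_1\le n$, the rails and the remainders cost $O(\kappa^2Tn)$. The other terms cost $2\gamma\kappa n-\gamma\kappa n$. Hence

$$\inf\Phi\le\gamma\kappa n+O(\kappa^2Tn).$$

Since $\varepsilon=\kappa^2$, the fraction of wrong indices in any $2\varepsilon$-optimal embedding is

$$O(\kappa T/\gamma)=O(\sqrt\kappa\,T^{3/2})=O(c^{3/2}).$$

We choose $c$ so that this is at most $1/10$.

*Passing to simple graphs.* Replace every weight $\omega$ by $\lceil D\omega\rceil$ and apply Lemma 2 with a common $M$. As $D\to\infty$, rounding multiplies all total variations by $1+o(1)$, uniformly in $h$ and $v$. The infimum is at most 2. For large $D$, the average over copies of an $\varepsilon$-optimal output is therefore $2\varepsilon$-optimal for the original weights, and a sign flip is an $O(2^{-T})$-attack.

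Fix a $K$-robust, $\varepsilon$-optimal classifier. Choose $v$ and $s$ uniformly, and let $v'$ be $v$ with sign $s$ flipped. With probability at least $0.8-o(1)$, index $s$ is wrong in neither of the two averaged outputs. Their values at $(0,s)$ then differ by more than $\kappa$. Since $|f_{u_1}|\le\|\cdot\|$, some copy of $(0,s)$ moves by more than $\kappa$. Hence $K=\Omega(\sqrt\varepsilon\,2^T)$, which proves the second claim. ■

## VI. CONCLUSION

We have determined how robust an accurate total variation classifier can be at every node. For two classes, and for $\ell_1$ embeddings, damped low-pass message passing has a constant of order $1/\varepsilon$ at any depth. For three or more classes, and for every other norm, all classifiers need a constant exponential in a power of $1/\varepsilon$. For a fixed number of classes, the exponential dependence on depth in the bound of [1] is thus nearly unavoidable for networks that reach accuracy $O(1/L)$ with $L$ layers.

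Three questions remain. The exponents in (10) differ by a logarithm for fixed $k$. The power $1/6$ in Theorem 5 has not been optimized. Finally, our hard graphs are highly structured, and it would be useful to find conditions on a graph under which polynomial guarantees extend to many classes.
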